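# Private Information Retrieval Is Necessary and Sufficient for Communication-Efficient Multi-Kernel Online Federated Learning with Reactive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—In kernel-based online federated learning (KOFL), $K$ nodes and a server compete for $T$ rounds with the best of $P$ kernels, each having $M$ features. The algorithm eM-KOFL of Hong and Chae uploads one model per round instead of $P$, and to do so it tells the nodes in advance which kernel comes next. We ask whether this saving survives when the data can react to what the nodes know. The answer is cryptographic. Against a computationally unbounded data source, every algorithm with a single-kernel uplink has regret $\tilde\Omega(\min\{KT,\sqrt{KPT}\})$. Against polynomial-time sources, any efficient algorithm that beats this barrier by a sufficient constant factor yields oblivious transfer. Using private information retrieval (PIR), we construct an algorithm (named hM-KOFL) with the centralized regret $\mathcal O(K\sqrt{T\log P})$ and an uplink of $\tilde{\mathcal O}(M+PT)$ bits. Conversely, every algorithm with such a guarantee can be turned into a PIR scheme. For large $M$, the centralized regret is attainable with overhead polylogarithmic in $P$ if and only if constant-error PIR with polylogarithmic download overhead exists.

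**Index Terms**—Federated learning, online learning, multiple kernels, adaptive adversary, private information retrieval, oblivious transfer.

## 1 INTRODUCTION

In online federated learning, a server repeatedly supplies a global model to nodes that observe streaming data. Hong and Chae [1] study this problem for a dictionary of $P$ kernels, each represented by $M$ random features [2]. Their vanilla method, vM-KOFL, uploads $P$ models per node and round. Their main method, eM-KOFL, uploads only the model of one randomly selected kernel, and they report the regret $\mathcal O(K\sqrt{T\log P})$ for both.

The saving depends on the order of events. The server first names a kernel, the nodes then upload their models for it, and the average is deployed one round later. Every node therefore knows the next kernel before the next data exist. This is immaterial when the data are fixed in advance. In federated learning, however, data are produced at the nodes, by users or programs that can respond to what a device has received.

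Later work lets the deployed model differ between nodes. With $\mathcal O(1)$ uploaded models per round, the method of Ghari and Shen [3] has regret $\tilde{\mathcal O}(K\sqrt{PT})$. Li, Wu, Xu and King [4] improve this to $\tilde{\mathcal O}(K\sqrt T+\sqrt{KPT})$. The related distributed experts problem is studied in [5], [6], [7], including against adaptive adversaries. The closest lower bounds restrict the computation of the nodes [4], restrict their memory [6], or prescribe a compressor [8]. They do not settle the following question: *when the data can react to everything the nodes know, can the regret of $P$ kernels be attained with the uplink of one?*

Encrypting the links does not help, since the nodes can read their own messages. They would have to upload the right model without knowing which one it is. This is the task of single-database PIR [9]. Our contributions are as follows.

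- We prove a lower bound for arbitrary $B$-bit uplinks, with no restriction on memory, computation or downlink. For $B=\tilde{\mathcal O}(M)$ it coincides, up to logarithms, with the rate of [4].
- We propose hM-KOFL, which uses PIR to pass this barrier against all efficient sources. For $M\ge PT$ it reduces the dependence on the dictionary from $\sqrt P$ to $\sqrt{\log P}$ with an uplink of $\tilde{\mathcal O}(M)$ bits.
- We show that passing the barrier by an absolute constant factor implies oblivious transfer (OT). OT cannot be built from public-key encryption in a black-box way [10].
- We extract a PIR scheme from any algorithm with small average regret, which gives an equivalence.

Cryptography is known to be necessary for beating information-theoretic bounds in memory checking [11], Bloom filters [12] and communication with adversarial inputs [13]. We know of no earlier result deriving OT or PIR from a regret guarantee. Several of our tools are borrowed. The forecaster in Lemma 6 follows Haitner *et al.* [14], and building an attack over constantly many rounds follows [15]. The passage from a noisy channel to OT is due to Crépeau and Kilian [16]. The passage from random to chosen indices adapts Gentry *et al.* [17]. That nontrivial PIR implies OT was shown in [18].

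Section 2 defines the setting, and Section 3 examines the existing methods. Section 4 presents hM-KOFL. Section 5 states and proves the results, and Section 6 concludes.

*Notations:* We write $[n]=\{1,\dots,n\}$ and assume $P\ge2$. The Euclidean unit ball of $\mathbb R^M$ is $\mathcal W$. Truncation to $[-a,a]$ is $\mathrm{clip}_a$. A party's *view* consists of its inputs, its random coins and the messages it has received.

## 2 PRELIMINARIES

### 2.1 KOFL with a reactive source

A data point consists of a label $y$ and feature vectors $\mathbf z_1,\dots,\mathbf z_P\in\mathcal W$, one per kernel. The parties start with independent coins. Round $t\in[T]$ has three steps.

1. A *source*, which knows the current views of all nodes, fixes the data $(\{\mathbf z_{k,t,i}\}_i,y_{k,t})$ of every node $k$.
2. The server broadcasts a global model $(p_t,\mathbf w_t)\in[P]\times\mathcal W$. Each node receives its data and incurs the loss of this model.
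3. The server and the nodes run a communication protocol, possibly interactive, in which each node sends $B$ bits.

The source does not see the server's coins, and the nodes follow the protocol. Only the uplink is charged. The regret is

$$
\mathrm{regret}_T=\sum_{t,k}\mathcal L(\mathbf w_t^{\mathsf T}\mathbf z_{k,t,p_t},y_{k,t})-\min_{i\in[P],\,\mathbf w\in\mathcal W}\sum_{t,k}\mathcal L(\mathbf w^{\mathsf T}\mathbf z_{k,t,i},y_{k,t}).
$$

All our negative results use the loss

$$
\mathcal L(\hat y,y)=(1-y\hat y)/2,\qquad y\in\{\pm1\}, \tag{1}
$$

which is half the absolute loss on $[-1,1]$.

### 2.2 Cryptographic notions

In computational statements, $K,P,T$ and $b=B/M$ are fixed and $M\to\infty$ is the security parameter. *Efficient* means uniform probabilistic time polynomial in $M$. We omit the negligible errors of finite-precision arithmetic.

As in [14], guarantees are meant *infinitely often*: there is an infinite set $\mathcal I$ such that, for each efficient adversary, the guarantee holds for all large $M\in\mathcal I$. This applies to both definitions below and to the phrase "expected regret at most $R$ against efficient sources."

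An **$(\varepsilon,C)$-PIR** for $P$ records is an efficient protocol between a database, holding $P$ records of $M$ bits, and a user, holding an index. It must satisfy three conditions.

- The database sends at most $CM$ bits. (The trivial scheme has $C=P$.)
- On every input, the user obtains the indexed record except with probability $\varepsilon$.
- An efficient test that chooses the records and two indices, and then sees the database's view, distinguishes the two indices with advantage at most $\varepsilon$.

An **$\varepsilon$-weak OT** is an efficient protocol without inputs. The sender outputs bits $\sigma_0,\sigma_1$. The receiver outputs a bit $e$ and a guess of $\sigma_e$, which is wrong with probability at most $\varepsilon$. No efficient test predicts $e$ from the sender's view, or $\sigma_{1-e}$ from the receiver's view, with probability above $1/2+\varepsilon$. An **OT** is such a protocol with negligible $\varepsilon$.

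We use three published results.

**Fact 1** [19]. For some absolute $\varepsilon_0>0$, an $\varepsilon_0$-weak OT yields an OT. The reduction is black-box and keeps the security parameter, so it applies on any set $\mathcal I$.

**Fact 2** [20]. Under the decisional composite residuosity assumption, there is a PIR with negligible $\varepsilon$ and $C=\mathcal O(1)$ for all large $M$.

**Fact 3** [21]. Let $\mathbf S$ be an $m\times M$ matrix of independent uniform entries $\pm1/\sqrt m$. For a suitable $m=\mathcal O(\Delta^{-2}\log(1/\delta))$ and any fixed $\mathbf a,\mathbf a'$, with probability at least $1-\delta$,
$$|(\mathbf S\mathbf a)^{\mathsf T}\mathbf S\mathbf a'-\mathbf a^{\mathsf T}\mathbf a'|\le\Delta\|\mathbf a\|\|\mathbf a'\|.$$

## 3 VANILLA METHODS

### 3.1 Announcing the kernel

Both eM-KOFL and its variant pM-KOFL [1] announce the next kernel, so the following applies to them.

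**Proposition 1.** If the nodes are told $p_t$ before round $t$, an efficient source forces $\mathrm{regret}_T\ge KT(1-1/P)/2$.

*Proof:* Let all labels be $1$. Give kernel $p_t$ the feature $\mathbf 0$, and give every other kernel a fixed unit vector $\mathbf e$. Each node loses $1/2$ per round. The least often selected kernel, with $\mathbf w=\mathbf e$, loses at most $T/(2P)$ per node in total. □

### 3.2 Time sharing

One can avoid announcements by spreading each step of vM-KOFL over a block of $P$ rounds. Models and weights are frozen within a block. The nodes upload the summed gradients and losses of the preceding block, one kernel per round, and the server draws the deployed kernel afresh in each round. This is projected gradient descent combined with exponential weights, run for $T/P$ steps with unit delay and losses scaled by $P$. Its expected regret is $\mathcal O(K\sqrt{PT\log P})$ against every source.

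**Remark 1.** Announcing the kernel gives the server an up-to-date model but makes its choice predictable. Time sharing keeps the choice unpredictable but uses stale models. The next section obtains both advantages.

## 4 PROPOSED METHOD

In hM-KOFL ("h" for hidden), the model of each kernel is split among the nodes. Node $k$ keeps a share $\mathbf G_{k,t,i}\in\mathbb R^M$ for each kernel $i$, initially zero. With $\eta=1/\sqrt T$, the shares define

$$
\mathbf u_{t,i}=-\frac{\eta}{K}\sum_{k}\mathbf G_{k,t,i},\qquad \mathbf w_{t,i}=\frac{\mathbf u_{t,i}}{\max\{1,\|\mathbf u_{t,i}\|\}}. \tag{2}
$$

All $P$ models are trained through short sketches, and only the deployed one is assembled. The sketches need no secrecy because they are drawn after the data are fixed. Initially $p_1$ is uniform and $\mathbf w_1=\mathbf 0$. Step 3 of round $t$ consists of two operations.

**Local model update:** The server sends a fresh matrix $\mathbf S_t$ as in Fact 3, with $m=\mathcal O(T\log(KPT))$ rows. Each node uploads $\mathbf S_t\mathbf G_{k,t,i}$ for all $i$, using $\mathcal O(\log(KPT))$ bits per entry. The server returns the vectors $\mathbf S_t\mathbf u_{t,i}$. Node $k$ estimates the prediction of each model by

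$$
\hat y_{k,t,i}=\mathrm{clip}_1\frac{(\mathbf S_t\mathbf u_{t,i})^{\mathsf T}\mathbf S_t\mathbf z_{k,t,i}}{\max\{1,\|\mathbf S_t\mathbf u_{t,i}\|\}}. \tag{3}
$$

It takes a subgradient $c_{k,t,i}\in[-1,1]$ of $\mathcal L(\cdot,y_{k,t})$ at $\hat y_{k,t,i}$ and sets

$$
\mathbf G_{k,t+1,i}=\mathbf G_{k,t,i}+c_{k,t,i}\mathbf z_{k,t,i}. \tag{4}
$$

It then uploads the $P$ values $\mathcal L(\hat y_{k,t,i},y_{k,t})$, rounded to multiples of $1/T$.

**Global model update:** The server averages these values over the nodes to obtain $\hat\ell_{t,i}$. It privately draws $p_{t+1}$ from

$$
q_{t+1,i}\propto\exp\Big(-\sqrt{8\ln P/T}\,\sum_{s\le t}\hat\ell_{s,i}\Big). \tag{5}
$$

Each node forms $P$ records by rounding the coordinates of its shares toward zero, to multiples of $1/(T\lceil\sqrt M\rceil)$. This changes a share by at most $1/T$ in norm. Since shares have norm at most $T$, a record is an integer vector of $\ell_1$-norm at most $2T^2M$. It therefore fits in $\mathcal O(M\log 2T)$ bits.

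The server retrieves record $p_{t+1}$ from every node by PIR, in pieces of $M$ bits. It computes $\mathbf w_{t+1}$ from these records by (2).

**TABLE 1.** Uplink and expected regret with reactive data, for $P\le KT$

| Method | Uplink bits | Source | Regret |
|---|---|---|---|
| eM-KOFL, pM-KOFL | $\tilde{\mathcal O}(M+P)$ | efficient | $\Omega(KT)$ |
| Time sharing | $\tilde{\mathcal O}(M)$ | unbounded | $\mathcal O(K\sqrt{PT\log P})$ |
| Any method, $M\ge\sqrt T$ | $\tilde{\mathcal O}(M)$ | unbounded | $\tilde\Omega(K\sqrt T+\sqrt{KPT})$ |
| hM-KOFL | $\tilde{\mathcal O}(M+PT)$ | efficient | $\mathcal O(K\sqrt{T\log P})$ |

## 5 REGRET ANALYSIS

The upper bound needs the following assumption, which (1) satisfies.

**Assumption 1.** For each $y$, the function $\mathcal L(\cdot,y):[-1,1]\to[0,1]$ is convex and $1$-Lipschitz. Its values and subgradients are efficiently computable.

**Theorem 1.** Given an $(\varepsilon,C)$-PIR for $P$ records, hM-KOFL is efficient and has
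$$B=\mathcal O\big(CM\log 2T+PT\log^2(KPT)\big).$$
Against efficient sources,
$$
\mathbb E[\mathrm{regret}_T]\le K\sqrt{T\ln P}+8K\sqrt T+\mathcal O(\varepsilon K^2T\log 2T).
$$

*Proof:* See Section 5.1. □

With the scheme of Fact 2, $C$ is constant and the last term is negligible. For the converse results, define the barrier

$$
R^\star=K\min\Big\{T,\ \sqrt{T\big(1+\tfrac{PM}{KB}\big)}\Big\}.
$$

**Theorem 2.** Let $M\ge\sqrt T$. For every algorithm, some source, not necessarily efficient, forces $\mathbb E[\mathrm{regret}_T]\ge R^\star/70$.

*Proof:* See Section 5.2. □

**Theorem 3.** There is an absolute $c>0$ with the following property. If, for some $K,P,T,b$, an efficient algorithm has expected regret at most $cR^\star$ against efficient sources, then OT exists.

*Proof:* See Section 5.3. □

**Theorem 4.** Let $P$ be a power of two. If an efficient algorithm with $B=bM$ has expected regret at most $\varepsilon KT$ against efficient sources, then there is an $\big(\mathcal O(\varepsilon\log P),\,\mathcal O(KTb\log P)\big)$-PIR for $P$ records.

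*Proof:* See Section 5.4. □

**Corollary 1.** For each fixed $K$, the following are equivalent.

(a) For all $P,T$ and every loss satisfying Assumption 1, some efficient algorithm with $B\le\mathrm{poly}(T,\log P)\,M$ has expected regret $\mathcal O(K\sqrt{T\log P})$ against efficient sources.

(b) For all $P$ and $\varepsilon\in(0,1)$, there is an $(\varepsilon,\mathrm{poly}(1/\varepsilon,\log P))$-PIR for $P$ records.

*Proof:* Given (b), apply Theorem 1 with $\varepsilon=1/(2KT)$. The sketches cost $o(M)$ bits. Given (a), round $P$ up to a power of two and apply Theorem 4 with a sufficiently large $T=\mathcal O(\varepsilon^{-2}\log^3P)$. □

**Remark 2.** The hard instances give all nodes the same data, and the loss (1) is affine. Hence Theorems 2 and 3 also cover convex combinations of kernels, as in vM-KOFL, and node-specific models sent by the server, as in [4]. One replaces $\mathbf v_t$ below by the corresponding average.

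**Remark 3.** The hard instances can be realized by the Gaussian random features of [1] when $K$ is even and the input dimension is at least $PM/2$. The $PM/2$ frequencies are then linearly independent almost surely, so a suitable input $\mathbf x$ gives the sines any prescribed values in $[-1,1]$. Give $(\mathbf x,+1)$ to half the nodes and $(-\mathbf x,-1)$ to the rest. The cosines cancel in the total loss, which leaves our instances in dimension $M/2$.

### 5.1 Proof of Theorem 1

Let $f_{t,i}(\mathbf w)=\frac1K\sum_k\mathcal L(\mathbf w^{\mathsf T}\mathbf z_{k,t,i},y_{k,t})$ and $\ell_{t,i}=f_{t,i}(\mathbf w_{t,i})$.

**Lemma 1.** Against every source,
$$
\mathbb E\Big[\sum_{t,i}q_{t,i}\ell_{t,i}-\min_{i,\mathbf w}\sum_tf_{t,i}(\mathbf w)\Big]\le\sqrt{T\ln P}+7\sqrt T.
$$

*Proof:* Put $\Delta=1/\sqrt T$. The matrix $\mathbf S_t$ is independent of the current shares and data. Apply Fact 3 with accuracy $\Delta/8$ to all pairs among the vectors $\mathbf u_{t,i},\mathbf z_{k,t,i},\mathbf G_{k,t,i}$ of each round. By a union bound, all the estimates hold with probability at least $1-1/T$.

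On this event, the denominator of (3) is within a factor $1\pm\Delta/8$ of that of (2). Without rounding, (3) thus differs from $\mathbf w_{t,i}^{\mathsf T}\mathbf z_{k,t,i}$ by at most $(\Delta/4)/(1-\Delta/8)\le\Delta/2$. The uploaded entries are bounded by $2T$, so the stated precision keeps the additional error below $\Delta/2$. Hence
$$|\hat y_{k,t,i}-\mathbf w_{t,i}^{\mathsf T}\mathbf z_{k,t,i}|\le\Delta .$$

Write $\mathbf d_{t,i}=\frac1K\sum_kc_{k,t,i}\mathbf z_{k,t,i}$. Lipschitz continuity and convexity give, for every $\mathbf w\in\mathcal W$,
$$
\ell_{t,i}\le\hat\ell_{t,i}+\Delta+\tfrac1T,\qquad
\hat\ell_{t,i}\le f_{t,i}(\mathbf w)+\mathbf d_{t,i}^{\mathsf T}(\mathbf w_{t,i}-\mathbf w)+\Delta+\tfrac1T .
$$

Rule (5) is exponential weights, whose regret on the losses $\hat\ell$ is at most $\sqrt{T\ln P/2}$ [22]. Rules (2) and (4) are follow-the-regularized-leader with regularizer $\|\mathbf w\|^2/(2\eta)$, so by [23],
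$$\sum_t\mathbf d_{t,i}^{\mathsf T}(\mathbf w_{t,i}-\mathbf w)\le \frac1{2\eta}+\eta T=1.5\sqrt T .$$
Both bounds hold for every sequence. Their sum with the errors above is at most $\sqrt{T\ln P/2}+3.5\sqrt T+2$. The failure event adds at most $1$ in expectation. □

**Lemma 2.** Let $\nu=\mathcal O(K\log2T)$ be the number of PIR calls per round. For every efficient source and every $t$,
$$
\mathbb E[f_{t,p_t}(\mathbf w_t)]\le\mathbb E\Big[\sum_iq_{t,i}\ell_{t,i}\Big]+2\nu\varepsilon+\frac1T .
$$

*Proof:* The case $t=1$ is immediate. For $t>1$, failed retrievals and rounding give $\mathbb E[f_{t,p_t}(\mathbf w_t)]\le\mathbb E[\ell_{t,p_t}]+\nu\varepsilon+1/T$.

Now change the calls of round $t-1$, one at a time, so that they ask for record $1$ instead of record $p_t$. Each change moves $\mathbb E[\ell_{t,p_t}]$ by at most $\varepsilon$. Indeed, a test can simulate everything except that call, pass the database's view to the source, and obtain the data of round $t$. It then computes $\ell_{t,p_t}$ from the shares and accepts with this probability.

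After all the changes, the source's knowledge does not involve the draw of $p_t$. Conditionally on that knowledge and on the new data, $p_t$ has law $q_t$. The expectation is then $\mathbb E\sum_iq_{t,i}\ell_{t,i}$. □

Summing Lemma 2 over $t$, applying Lemma 1 and multiplying by $K$ proves Theorem 1.

### 5.2 Proof of Theorem 2

We regard the source and all the nodes as one party, Alice, and the server as another, Bob. Fix $\delta\in(0,1]$ and put

$$
\tau=\min\Big\{T,\Big\lceil\frac{\delta PM}{KB}\Big\rceil\Big\},\qquad n=\lceil T/\tau\rceil,\qquad\theta=\frac1{\sqrt n}.
$$

Since $n\le2T/\tau$ and $\lceil\delta x\rceil\ge\delta(1+x)/2$ for $x>0$,

$$
KT\theta\ge K\sqrt{\tau T/2}\ge\sqrt\delta\,R^\star/2. \tag{6}
$$

Divide time into $n$ blocks of length at most $\tau$. At the start of block $r$, Alice draws a uniform pattern $\boldsymbol\xi_r\in\{\pm1\}^{PM}$. Let $\mathbf W_r=\theta\sum_{s\le r}\boldsymbol\xi_s$.

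We view vectors in $\mathbb R^{PM}$ as $P$ segments of length $M$. In round $t$, Alice chooses a *move* $\mathbf g_t\in[-1,1]^{PM}$ from her view. Every node receives the label $1$ and, for kernel $i$, segment $i$ of $\mathbf g_t/\sqrt M$.

Let $\mathbf v_t$ equal $2P\sqrt M\,\mathbf w_t$ on segment $p_t$ and zero elsewhere. Let $j$ be an independent uniform coordinate in $[PM]$. For $t$ in block $r$, define the *payoff*

$$
a_t=\mathbb E\big[g_{t,j}(W_{r,j}-v_{t,j})\big].
$$

**Lemma 3.** For all choices of moves,
$$\mathbb E[\mathrm{regret}_T]\ge\frac K4\sum_ta_t-\frac{KT}{72M}.$$

*Proof:* Let $\boldsymbol\Gamma_i$ be segment $i$ of $\sum_t\mathbf g_t$. By (1),
$$
\mathbb E[\mathrm{regret}_T]=\frac K2\,\mathbb E\Big[\max_i\frac{\|\boldsymbol\Gamma_i\|}{\sqrt M}-\frac12\sum_tg_{t,j}v_{t,j}\Big].
$$
Let $\mathbf W^{(i)}$ be segment $i$ of $\mathbf W_n$, and put $\omega=\|\mathbf W^{(i)}\|/\sqrt M$. As $\|\boldsymbol\Gamma_i\|\le T\sqrt M$, the Cauchy–Schwarz inequality gives
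$$
\frac{\boldsymbol\Gamma_i^{\mathsf T}\mathbf W^{(i)}}{M}\le\frac{2\|\boldsymbol\Gamma_i\|}{\sqrt M}+T(\omega-2)_+ .
$$
For $\omega\ge2$ we have $(\omega^2-1)^2\ge9(\omega-1)^2\ge36(\omega-2)$. Also $\mathbb E(\omega^2-1)^2\le2/M$. Thus $\mathbb E(\omega-2)_+\le1/(18M)$, and averaging over $i$ yields
$$
\mathbb E\max_i\frac{\|\boldsymbol\Gamma_i\|}{\sqrt M}\ge\frac12\sum_t\mathbb E[g_{t,j}W_{n,j}]-\frac T{36M}.
$$
Later patterns are centered and independent of $\mathbf g_t$, so $W_{n,j}$ may be replaced by $W_{r,j}$. □

**Lemma 4.** Fix $t$ in block $r$. Let $V_B$ consist of Bob's coins, all messages before round $t$, the patterns $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{r-1}$, and $j$. Then $\mu=\mathbb E[\xi_{r,j}\mid V_B]$ satisfies $\mathbb E\mu^2\le2\delta$.

*Proof:* Apart from $j$, the view $V_B$ is determined by variables independent of $\boldsymbol\xi_r$ and by the uplink bits of the current block. There are at most $(\tau-1)KB\le\delta PM$ such bits, so this part of the view carries at most $\delta PM\ln2$ nats about $\boldsymbol\xi_r$. The coordinates of $\boldsymbol\xi_r$ are independent, so the average information per coordinate is at most $\delta\ln2$. By Pinsker's inequality, this average is at least $\mathbb E\mu^2/2$. □

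Take $\delta=1/32$, so that $\mathbb E|\mu|\le1/4$. Given the messages of a two-party protocol, the coins of the two parties are independent. Hence the conditional mean $\bar{\mathbf v}_t$ of $\mathbf v_t$ given Alice's view depends only on the messages.

Alice plays $\mathbf g_t=\mathrm{sign}(\mathbf W_r-\bar{\mathbf v}_t)$. The number $x=\bar v_{t,j}-W_{r-1,j}$ is a function of $V_B$, and $|\theta-x|+|\theta+x|\ge2\theta$. Therefore
$$
a_t=\mathbb E|\theta\xi_{r,j}-x|\ge\theta\,\mathbb E(1-|\mu|)\ge3\theta/4 .
$$
Since $1/M\le\theta$, Lemma 3 gives $\mathbb E[\mathrm{regret}_T]\ge KT\theta/6$. By (6), this is at least $R^\star/70$, which proves Theorem 2.

### 5.3 Proof of Theorem 3

An efficient source may be unable to compute $\bar{\mathbf v}_t$. We first find a round in which all efficient moves fail, and then build OT from that round.

**Lemma 5.** Consider sources that make one move per round, where the expected payoff $a_t$ does not depend on later moves. Suppose every efficient source has $\sum_ta_t\le\alpha T$ for all large $M\in\mathcal I$. Then there are a round $t$, efficient moves for the earlier rounds, and an infinite $\mathcal I'\subseteq\mathcal I$ such that every efficient move in round $t$ has $a_t\le\alpha$ for all large $M\in\mathcal I'$.

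*Proof:* Otherwise, for $t=1,\dots,T$ in turn, choose an efficient move with $a_t>\alpha$ on an infinite subset of the preceding set. Since $T$ is constant, the resulting source is efficient. Its total payoff exceeds $\alpha T$ for infinitely many $M\in\mathcal I$, a contradiction. □

In the next lemma, Bob's bit looks to Alice like a very noisy copy of her own. The difficulty is that Bob may know far more about her bit than this copy reveals. We overcome it by using the channel in the reverse direction.

**Lemma 6.** There is an absolute $\delta_0>0$ with the following property. Let an efficient protocol give Alice a view $V_A$ and an output $X\in\{\pm1\}$, and Bob a view $V_B$ and an output $Y\in\{\pm1\}$. Let $\gamma\le\delta_0$ be the reciprocal of a fixed integer. Suppose that, for all large $M$ in an infinite set,

(i) $\mathbb E\big[\mathbb E[X\mid V_B]^2\big]\le\delta_0$, and

(ii) $\mathbb E[g(V_A)(\gamma X-Y)]\le\delta_0\gamma$ for each efficient $g$ with values in $[-1,1]$.

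Then OT exists.

*Proof:* Here $o(1)$ denotes a bound that tends to zero with $\delta_0$, uniformly in $\gamma$. Every "repeat until" loop has constant success probability and is cut off after $M$ trials, with negligible effect.

*Step 1: a forecaster.* Put $\rho=\delta_0\gamma^2$. On an infinite subset there is an efficient $\phi(V_A)\in[-1,1]$ such that, for every efficient $g$ with values in $[-1,1]$ and all large $M$,

$$
|\mathbb E[g(V_A)(Y-\phi)]|\le\rho . \tag{7}
$$

To find it, start from $\phi=0$. If some $g$ has $\mathbb E[g(Y-\phi)]>\rho$ infinitely often, pass to those $M$, add the coins of $g$ to Alice's view, and replace $\phi$ by $\mathrm{clip}_1(\phi+\rho g)$. This lowers $\mathbb E(Y-\phi)^2$ by at least $\rho^2$, so the process stops within $\rho^{-2}$ steps.

Applying (ii) and (7) to $g=\mathrm{sign}(\gamma X-\phi)$ gives $\mathbb E|\phi-\gamma X|\le2\delta_0\gamma$.

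*Step 2: filtering.* The parties repeat the protocol until Alice announces that $|\phi-\gamma X|\le\sqrt{\delta_0}\,\gamma$. By Markov's inequality, a run is discarded with probability at most $2\sqrt{\delta_0}\le1/2$. A kept run has three properties.

- Bob's posterior mean $\mu'$ of $X$ satisfies $\mathbb E|\mu'|\le6\sqrt{\delta_0}$. Indeed, (i) gives $\mathbb E[h(V_B)X\mathbf 1_{\rm kept}]\le3\sqrt{\delta_0}$ for every function $|h|\le1$.
- $\mathbb E[XY]=\gamma(1+o(1))$, by (7) with $g=X\mathbf 1_{\rm kept}$.
- Let $\tilde Y\in\{\pm1\}$ be a fresh coin of mean $\phi$. By (7), efficient tests distinguish $(V_A,Y)$ from $(V_A,\tilde Y)$ with advantage at most $\rho$.

*Step 3: a Gaussian channel from Bob to Alice.* Take $\gamma^{-2}$ independent kept runs, indexed by $l$. Bob draws a uniform $\sigma\in\{\pm1\}$ and sends the signs $\sigma Y_l$. Alice computes
$$Z=\gamma\sum_l\sigma Y_lX_l .$$

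Given Bob's view, $\sigma Z$ is a sum of independent terms bounded by $\gamma$. Its conditional mean is $\gamma\sum_lY_l\mu'_l$, which has expectation $\mathbb E[XY]/\gamma=1+o(1)$ and variance at most $\mathbb E\mu'^2=o(1)$. Its conditional variance is $1-\gamma^2\sum_l\mu_l'^2$, which differs from $1$ by $o(1)$ in mean. The Berry–Esseen theorem gives

$$
\mathbb E\sup_x\big|\Pr(\sigma Z\le x\mid\text{Bob's view})-\Pr(\mathcal N(1,1)\le x)\big|=o(1). \tag{8}
$$

For Alice's side, replace each $Y_l$ by $\tilde Y_l$. This changes the acceptance probability of an efficient test of her view and $\sigma$ by at most $\gamma^{-2}\rho=\delta_0$. After the replacement, Bayes' rule shows that her posterior mean of $\sigma$ is exactly $\tanh Z'$, where
$$Z'=\sum_l\sigma\tilde Y_l\,\mathrm{artanh}\,\phi_l .$$
In kept runs, $d_l=\mathrm{artanh}\,\phi_l-\gamma X_l$ is uniformly $\gamma\cdot o(1)$, and $|\phi_l|\le2\gamma$. So $\sigma(Z'-Z)=\sum_l\tilde Y_ld_l$ has mean and variance $o(1)$. Returning to the real experiment, every efficient function $h\in[-1,1]$ of Alice's view satisfies

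$$
\mathbb E[h\cdot(\sigma-\tanh Z)]=o(1). \tag{9}
$$

*Step 4: weak OT.* Fix $A>1$. Call a use of the channel *clear* if $|Z|\ge A$ and *blank* if $|Z|\le1/A$. By (8), once $\delta_0$ is small, both events have probability bounded below in terms of $A$ alone.

The parties use the channel twice, with bits $\sigma_0,\sigma_1$. They repeat this until Alice announces that one use is clear and the other is blank. Bob is the OT sender. Alice outputs the index $e$ of the clear use and the guess $\mathrm{sign}(Z_e)$. Discarded trials are independent of the accepted one and can be sampled efficiently. For fixed $A$ we obtain the following.

- The guess is wrong with probability at most $\exp(-2A)+o(1)$. This follows from (8), since the densities of $\mathcal N(1,1)$ at $-x$ and $x$ have ratio $\exp(-2x)$.
- Bob's advantage in predicting $e$ is $o(1)$. By (8), the conditional probabilities of the two orders, given his view, differ by $o(1)$ in mean.
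- An efficient Alice predicts $\sigma_{1-e}$ with advantage at most $1/A+o(1)$, by (9).

Choose $A$ large and then $\delta_0$ small. The result is an $\varepsilon_0$-weak OT, and Fact 1 applies. □

To prove Theorem 3, use the instance of Section 5.2 with $\delta=\delta_0/2$, and let $c=\delta^{3/2}/9$. By Lemma 3 and (6), every efficient source has, for large $M\in\mathcal I$,
$$
\sum_ta_t\le\frac{8cT\theta}{\sqrt\delta}+\frac T{18M}\le\delta\theta T .
$$
Lemma 5 supplies a round $t$, in some block $r$, where all efficient moves have $a_t\le\delta\theta$.

Alice and Bob run the learning algorithm up to the start of this round, using the earlier moves from Lemma 5. Alice sends $j$ and $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{r-1}$, and outputs $X=\xi_{r,j}$. Bob computes the next global model without sending it, and forms $s=v_{t,j}-W_{r-1,j}$. Since $\mathbb Ev_{t,j}^2\le4P$ and $\mathbb EW_{r-1,j}^2\le1$, we have $\mathbb Es^2\le9P$.

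Choose $\Lambda\ge9P/(\delta\theta)$ such that $\gamma=\theta/\Lambda$ is the reciprocal of an integer. Then $\gamma\le\delta_0$. Bob outputs $Y\in\{\pm1\}$ with mean $\mathrm{clip}_\Lambda(s)/\Lambda$.

Condition (i) is Lemma 4. For (ii), evaluating an efficient $g$ at every value of $j$ defines an efficient move, so $\mathbb E[g\cdot(\theta X-s)]\le\delta\theta$. Also $\mathbb E|s-\mathrm{clip}_\Lambda s|\le\mathbb Es^2/\Lambda\le\delta\theta$. Therefore
$$\mathbb E[g\cdot(\gamma X-Y)]\le2\delta\theta/\Lambda=\delta_0\gamma .$$
Lemma 6 completes the proof of Theorem 3.

### 5.4 Proof of Theorem 4

We first show that the learning algorithm delivers a record whose index is hidden from the nodes.

**Lemma 7.** Under the hypothesis of Theorem 4, there is an efficient protocol with the following properties on an infinite set. Alice holds uniform $\boldsymbol\xi_1,\dots,\boldsymbol\xi_P\in\{\pm1\}^M$ and sends at most $KTB$ bits. Bob outputs an index $J$ and a string that differs from $\boldsymbol\xi_J$ in an expected fraction at most $4\varepsilon$ of the positions. For an independent uniform index $U$, efficient tests distinguish $(V_A,J)$ from $(V_A,U)$ with advantage at most $2\varepsilon$.

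*Proof:* A move is now a vector $\mathbf h_t\in[0,1]^P$. Every node receives the label $1$ and the features $h_{t,i}\boldsymbol\xi_i/\sqrt M$. Put
$$
\kappa_t=\frac{\mathbf w_t^{\mathsf T}\boldsymbol\xi_{p_t}}{\sqrt M}\le1,\qquad
a_t=\mathbb E\Big[\frac1P\sum_ih_{t,i}-h_{t,p_t}\kappa_t\Big].
$$
Averaging over the comparators $(i,\boldsymbol\xi_i/\sqrt M)$ gives $\mathbb E[\mathrm{regret}_T]\ge\frac K2\sum_ta_t$. By Lemma 5, there is a round $t$ in which all efficient moves have $a_t\le2\varepsilon$. The parties run the earlier rounds, and Bob privately outputs $J=p_t$ and $\mathrm{sign}(\mathbf w_t)$.

The move $\mathbf h_t\equiv1$ shows that $\mathbb E[1-\kappa_t]\le2\varepsilon$. Each wrong sign contributes at least $1/M$ to $\|\mathbf w_t-\boldsymbol\xi_J/\sqrt M\|^2\le2(1-\kappa_t)$. This proves the accuracy claim.

Given an efficient test $D$, use the move $h_{t,i}=D(V_A,i)$. Since $\kappa_t\le1$,
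$$
\Pr(D(V_A,U)=1)-\Pr(D(V_A,J)=1)\le a_t\le2\varepsilon .
$$
The same holds for $1-D$. □

We next allow arbitrary records. Fix a binary code of length $M$ and constant rate that efficiently corrects a constant fraction of errors [24]. The user sends a uniform mask of $PM$ bits. The database adds it to the $P$ encoded records and uses the result as its input to Lemma 7. The user removes the mask from the output and decodes.

By Markov's inequality, the user obtains record $J$ except with probability $\mathcal O(\varepsilon)$. The index stays hidden, because the masked table is uniform and the mask can be recomputed from it and the records. Call this procedure a *random retrieval*.

Finally, we let the user choose the index. Identify $[P]$ with $\mathbb F_2^d$, let $x^{(0)}$ be the table, and let $i$ be the desired index. For $s=0,\dots,d$, the parties do the following.

1. A random retrieval gives the user $J_s$ and $x^{(s)}(J_s)$.
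2. The user sends $e_s=J_s\oplus i$.
3. The database sets $x^{(s+1)}(a)=x^{(s)}(a)\oplus x^{(s)}(a\oplus e_s)$ for all $a\in\mathbb F_2^d$.

Each bit of $x^{(0)}(a)$ is a polynomial in $a$ of degree at most $d$. Each step lowers the degree, so $x^{(d+1)}\equiv0$. Since $x^{(s+1)}(i)=x^{(s)}(i)\oplus x^{(s)}(J_s)$, the user recovers
$$
x^{(0)}(i)=\bigoplus_{s=0}^dx^{(s)}(J_s).
$$

The error probability is $\mathcal O(\varepsilon d)$, and the database sends at most $(d+1)KTB$ bits. For privacy, replace the messages $e_s$ by uniform ones, one at a time. By Lemma 7, each replacement changes the acceptance probability of an efficient test by at most $2\varepsilon$. The final view does not depend on $i$, so two indices are distinguished with advantage at most $4(d+1)\varepsilon$.

A record of $M$ bits splits into constantly many messages of the code. Repeating the protocol for each of them proves Theorem 4.

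## 6 CONCLUSION

When the data can react to what the nodes know, the communication saving of eM-KOFL requires hiding the selected kernel from the nodes that upload it. With a single-kernel uplink, regret below order $\sqrt{KPT}$ is impossible against unbounded sources (for $P\le KT$, up to logarithms), and against efficient sources it requires OT. PIR restores the centralized regret, and constant-error PIR is also necessary for that.

These results have three limitations. The lower bounds concern norm-bounded models supplied by the server. The necessity results hold infinitely often, with $K,P,T$ fixed as $M$ grows, and the extracted PIR has small constant error. Finally, hM-KOFL has a single-kernel uplink only when $M$ is of order $PT$ or larger. It remains open whether OT alone suffices to pass the barrier by a large constant factor.
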